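# Instability of randomized skipping for networks with non-exponential service in a random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krenzler, Daduna and Otten showed that randomized skipping holds the utilizations of a Jackson network constant while a random environment changes the service speeds, and that the product form survives. We show that without exponential service even stability is lost.

Our networks are lines of FCFS single servers with Poisson input, one customer class, no feedback, and a common service distribution $G$ on $(0,\infty)$ with finite mean. The environment is an autonomous finite Markov chain. For every non-exponential $G$ we construct a line and an environment such that all utilizations are arbitrarily small in every environment state, and the last queue grows linearly. The result is sharp: a node with given utilization and mean capacity can be overloaded under skipping exactly when it would be overloaded with no rerouting at all.

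We also bound the utilization $\rho^*(G,J)$ below which all lines with at most $J$ nodes are stable in all such environments. It is $O(1/J)$ for every non-exponential $G$. It is at least $e^{-O(J)}$ if $G$ has an exponential moment, and exponential decay does occur for deterministic service. It vanishes already for $J=3$ if a service requirement $S$ satisfies $E[S\log^+S]=\infty$.

**Contents.** 1 Introduction. 2 Lines with randomized skipping. 3 Instability for general non-exponential service. 4 The length of an unstable line.

## 1 Introduction

Jackson's theorem [Jac57] gives both a formula for the steady state of an open network and a criterion for its existence: every node must have utilization below one. The formula needs exponential service. The criterion remains sufficient for single-class networks with general service distributions, see e.g. [Dai95].

For networks in a random environment, Zhu [Zhu94] and Economou [Eco05] obtained product forms when the utilizations do not depend on the environment state. Sauer and Daduna [SD03] achieve this invariance by rerouting around broken nodes. Krenzler, Daduna and Otten [KDO14, KDO16] extend the method to arbitrary changes of speed. Under their *randomized skipping*, a node working at a fraction $\gamma$ of its speed accepts a customer with probability $\gamma$. A refused customer moves on as if he had been served.

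These results assume exponential servers, as does the later work [DS15, SBDH17, OKDK20]. The algorithm itself makes no use of that assumption, and it preserves the utilizations for every service distribution. One may therefore expect that, as for Jackson's theorem, the stability criterion outlives the formula. We show that it does not.

The closest earlier result we know is an example of Krenzler and Daduna [KD13], in which a single $M/D/1$ queue with an environment loses its product form at departure epochs. Instability at arbitrarily small load is known from Bramson's FIFO networks [Bra94], and dependence of stability on the distributions from [DHV04]. Both of these examples use several customer classes and routes that revisit stations. Our networks have one class and no feedback, and the environment never observes them.

**(I)** For every non-exponential service distribution $G$, a line of FCFS nodes can be unstable although all utilizations are arbitrarily small in every environment state (Theorem 3.4). Consider a node with utilization $\rho$ which works on average at a fraction $\bar\gamma<1$ of its speed. With exponential service its effective load is $\rho$. With any other $G$, a suitable line and environment give it any prescribed effective load in $(0,\rho/\bar\gamma)$. The right endpoint is its load without rerouting.

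**(II)** Let $\rho^*(G,J)$ be the utilization below which all lines with at most $J$ nodes are stable in all finite Markov environments. We prove the following bounds, with constants depending on $G$.

| Service distribution | Bound | Reference |
|---|---|---|
| exponential | $\rho^*=1$ | Proposition 2.2 |
| arbitrary | $\rho^*=1$ for $J\le2$ | Proposition 2.2 |
| non-exponential | $\rho^*<1$ for $J\ge3$, and $\rho^*=O(1/J)$ | Theorem 3.6 |
| with an exponential moment | $\rho^*\ge e^{-O(J)}$ | Theorem 4.2 |
| deterministic | $\rho^*=e^{-\Theta(J)}$ | Theorem 4.3 |
| $E[S\log^+S]=\infty$ | $\rho^*=0$ for $J\ge3$ | Theorem 4.4 |

**(III)** The starting point is the classical fact that the output of an $M/G/1$ queue is Poisson only for exponential $G$ [Fin59]. We turn this defect into a two-node *pump*, which shifts a little traffic from one environment state to another, and then connect many pumps in series. Among the methods we borrow are light-traffic expansion [RS89], Borovkov's continuity argument [Bor76], and the tree estimate used in cluster expansions [KP86].

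The environments are designed for the purpose. They couple the failures of different nodes and may have many states. Randomized reflection, the second algorithm of [KDO14], is not treated.

**Notation and conventions:**

- $G$ is a distribution on $(0,\infty)$ with mean $1$, and $S,S_1,S_2,\dots$ are independent with law $G$.
- $\bar G=1-G$ and $G_e(t)=\int_0^t\bar G(u)\,du$.
- For a measure $\nu$ and a function $f$ we write $\nu(f)=\int f\,d\nu$.
- Standard facts of Palm calculus, including PASTA, are used as in [BB03].

## 2 Lines with randomized skipping

### 2.1 The model

A *line* has nodes $1,\dots,J$. Customers reach node $1$ in a Poisson stream of rate $\lambda$. After node $j<J$ a customer goes on to node $j+1$ with probability $p_j\in(0,1]$ and otherwise leaves. After node $J$ he leaves. The traffic equations have the solution $\eta_j=\lambda p_1\cdots p_{j-1}$. Each node is an FCFS single server with infinite waiting room. All service requirements are independent with law $G$.

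The *environment* $Y$ is a stationary irreducible continuous-time Markov chain on a finite set $K$, with stationary law $\theta$. It is independent of the arrivals and the requirements. In state $k$, node $j$ works at speed $\mu_j\gamma_j(k)$, where $\gamma_j(k)\in[0,1]$ and $\bar\gamma_j:=\theta(\gamma_j)>0$. Interrupted service is resumed. We call the node *up* if $\gamma_j(k)=1$ and *down* if $\gamma_j(k)=0$.

A customer who reaches node $j$ in state $k$ is accepted with probability $\gamma_j(k)$. Otherwise he passes the node in zero time. This is the randomized skipping of [KDO14]. If the environment is frozen in a state with $\gamma_j(k)>0$, node $j$ has the *utilization*

$$\rho_j=\frac{\eta_j\gamma_j(k)}{\mu_j\gamma_j(k)}=\frac{\eta_j}{\mu_j}.$$

### 2.2 Effective load and stability

Consider one node and drop its index. Suppose that customers reach it in a stream of intensity $\eta$ which is jointly stationary and ergodic with $Y$. Let $\nu(k)$ be the long-run fraction of them who find $Y$ in state $k$. The *effective load* is

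$$\tilde\rho=\frac{\eta\,\nu(\gamma)}{\mu\bar\gamma}=\rho\,\frac{\nu(\gamma)}{\bar\gamma}\le\frac{\rho}{\bar\gamma}.\tag{2.1}$$

In the *operational time* $L(t)=\mu\int_0^t\gamma(Y(s))\,ds$, the node is an ordinary single server with stationary ergodic input and load $\tilde\rho$. Loynes's theorem [Loy62, BB03] gives the following.

- If $\tilde\rho>1$, the queue length grows linearly almost surely.
- If $\tilde\rho<1$, the stationary workload
$$V(t)=\sup_{s\le t}\big\{\text{work accepted in }(s,t]-L(t)+L(s)\big\}\tag{2.2}$$
is finite, and the workload from any finite initial value agrees with it after a finite time. The served and the refused customers together form a stream of intensity $\eta$, jointly stationary and ergodic with $Y$. Conservation of work gives
$$E[\gamma(Y(t));\,V(t)>0]=\rho\,\nu(\gamma).\tag{2.3}$$

Thus $\nu_j$ and $\tilde\rho_j$ are defined as soon as $\tilde\rho_i<1$ for all $i<j$. We write $\nu_{J+1}$ for the law of $Y$ seen by the *output*, that is, by the customers who leave or skip node $J$.

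**Definition 2.1.** A line is *stable* if $\tilde\rho_j<1$ for all $j$. Node $j$ is *overloaded* if nodes $1,\dots,j-1$ form a stable line and $\tilde\rho_j>1$. The number $\rho^*(G,J)$ is the largest $\rho\in[0,1]$ such that every line with at most $J$ nodes and all $\rho_j<\rho$ is stable in every environment.

From any initial state, a stable line couples with its stationary version in finite time, and the queue at an overloaded node grows linearly.

In a stable line, almost surely no customer moves at a jump time of $Y$. To see this, start empty and condition on the arrivals, the requirements, the routing randomness, and $Y$ up to one of its jumps. The possible event times before the next jump then form a countable set, while the next jump time has a density. Coupling carries the statement over to the stationary version.

**Proposition 2.2.** If $G$ is exponential or $J\le2$, then $\rho^*(G,J)=1$.

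*Proof.* By (2.1) it suffices to show $\nu_j=\theta$ for $j\le J$.

For exponential $G$, the product of $\theta$ and the geometric laws with parameters $\rho_i$ solves the balance equations [KDO14, Section 3.3.1]. By coupling it is the stationary law of each stable initial part of the line. Under this law, node $i$ completes services at rate $\eta_i\gamma_i(k)$ in state $k$. By induction, customers reach node $j$ at rate $\eta_j$ in every state.

For general $G$, clearly $\nu_1=\theta$. Given $Y$, node $1$ is a stationary $M/G/1$ queue in operational time. Its departures have conditional mean measure $\lambda\gamma_1(Y(t))\,dt$. The refused customers contribute $\lambda(1-\gamma_1(Y(t)))\,dt$. The sum does not depend on $Y$, so $\nu_2=\theta$. ∎

### 2.3 Continuity

**Proposition 2.3.** Consider a stable line. Replace its Poisson input by stationary ergodic streams $N^n$ of intensity $\lambda$, independent of $Y$, which converge to it in distribution. Replace the factors $\gamma_j$ by factors $\gamma_j^n\to\gamma_j$. Then the modified line is stable for large $n$, and $\nu_j^n\to\nu_j$ for all $j\le J+1$.

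*Proof.* Number the points of a stream so that $\dots\le T_0\le0<T_1\le\dots$. We show, node by node, that the streams can be realized with a common $Y$ so that $T_i^n\to T_i$ in probability for every $i$. At node $1$ this is Skorokhod's representation.

Suppose it holds at some node. Passing to subsequences, we may assume almost sure convergence. No $T_i$ is a jump time of $Y$. Fatou's lemma, applied to the number of points in $(0,1)$ with $Y=k$, gives $\liminf\nu^n(k)\ge\nu(k)$. Both sides sum to one, so $\nu^n\to\nu$, and the effective load is below one for large $n$.

Give $T_i^n$ and $T_i$ the same requirement and the same uniform variables for acceptance and continuation. For each $i$ the decisions eventually agree. By (2.2), $\liminf V^n(t)\ge V(t)$ almost surely for each $t$. The expectations (2.3) converge, so

$$P\big(\gamma(Y(t))>0,\ V(t)=0,\ V^n(t)>0\big)\to0.$$

Along a further subsequence, almost surely, $V^n(t)=0$ eventually at each rational $t$ with $\gamma(Y(t))>0$ and $V(t)=0$. There are arbitrarily negative such $t$, since $\tilde\rho<1$.

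After such a time, the departures in operational time follow the recursion $d_i=\max(d_{i-1},L(T_i))+S_i$ over the accepted customers. Hence they converge. No departure is a jump time, so $L$ is strictly increasing near each departure, and the real departure times converge too. This proves convergence of the next stream. ∎

In particular, overload of the last node persists when all zero factors are replaced by a sufficiently small positive number.

## 3 Instability for general non-exponential service

### 3.1 Two nodes in a two-state environment

The *pump* with parameters $a\in(0,\frac12)$, $q\in(0,1)$ and $z>0$ is the following line with two nodes A and B:

- $\lambda=a$, $p_1=1$, and $\mu_A=\mu_B=1$.
- $K=\{0,1\}$, with rate $zq$ from $0$ to $1$ and rate $z(1-q)$ from $1$ to $0$.
- A is up in state $1$ and down in state $0$. B is always up.

We have $\theta(1)=q$, and both effective loads equal $a$. Let $q_a$ be the fraction of customers who leave B in state $1$.

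**Proposition 3.1.** If $G$ is not exponential, there are $q$, $z$ and $c_0\ne0$ such that $q_a=q+c_0a+o(a)$ as $a\to0$.

*Proof.* Read in the clock $\int_0^tY$, the departures from A form the departure stream $D$ of a stationary $M/G/1$ queue, independent of $Y$. The input of B consists of $D$, placed on the up time of A, and an independent Poisson stream on its down time.

Let $P^0$ be the Palm measure of this input. Given $Y$ the input has mean measure $a\,dt$, so $Y$ has its stationary law under $P^0$. Given $Y$, the stream $D$ has its Palm law if $Y(0)=1$ and its stationary law if $Y(0)=0$.

Let customer $0$ reach B at time $0$ and customer $1$ next, at time $\tau$. Let $W_i$ and $S_i$ be their waiting times and requirements at B. Put

$$\phi(t)=E\big[1-e^{-z(S-t)^+}\big]\le\bar G(t),\qquad \hat G(z)=Ee^{-zS}.$$

*Step 1: an exact formula.* Given the past at time $0$, the mean of $Y(t)-q$ is $(Y(0)-q)e^{-zt}$. Since $E^0[Y(0)-q]=0$,

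$$q_a-q=E^0[Y(W_0+S_0)-q]=-\hat G(z)\,E^0\big[(Y(0)-q)(1-e^{-zW_0})\big].$$

By stationarity we may replace $(Y(0),W_0)$ by $(Y(\tau),W_1)$. The variable $W_1=(W_0+S_0-\tau)^+$ equals $(S_0-\tau)^+$ unless $W_0$ and $W_1$ are both positive. Hence

$$\Big|q_a-q+\hat G(z)\,E^0[(Y(\tau)-q)\phi(\tau)]\Big|\le P^0(W_0>0,\,W_1>0).\tag{3.1}$$

*Step 2: the right side of (3.1) is $o(a)$.* Let $M(t)$ be the number of customers who have entered the pump since it was last empty, with $M(t)=0$ if it is empty.

If $W_0,W_1>0$, then customer $1$ is at least the third in a busy period of B. A busy period of the whole pump with $m$ customers contains at most $(m-2)^+$ such customers. It contains exactly $(m-2)^+$ external arrivals who find $M\ge2$. By PASTA,

$$P^0(W_0>0,\,W_1>0)\le P(M(0)\ge2).$$

Each node is non-empty with probability $a$, so $P(M(0)\ge1)\le2a$.

Let $\sigma(u)$ be the time needed to collect $u$ units of up time of A. Starting from state $1$, its mean is $u/q$. Let $R$ be the passage time through the pump of a lone customer who arrives at time $0$. Its law does not depend on $a$, and $ER=q\cdot\frac1q+1=2$. Conditioning on the last arrival and using dominated convergence,

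$$P(M(0)=1)=a\int_0^\infty e^{-at}P(M(0)=0,\,R>t)\,dt=2a+o(a).$$

Therefore $P(M(0)\ge2)=o(a)$.

*Step 3: the law of $\tau$.* Condition on $Y$. Then $\tau$ is the earlier of two independent candidates: the next point of $D$ and the next Poisson point.

A departure leaves A empty with probability $1-a$. So if $Y(0)=1$, the next point of $D$ has, in up time, the law

$$aG(du)+a(1-a)\,E[e^{-a(u-S)};\,S\le u]\,du.$$

After division by $a$, this increases as $a\downarrow0$ to

$$G(du)+G(u)\,du=du+\kappa(du),\qquad \kappa:=G-G_e.$$

If $Y(0)=0$, the next point of $D$ has density $a\,P(\text{interdeparture time}>u)$. The next Poisson point has density $ae^{-av}$ in down time. After division by $a$, these two densities are at most one and tend to one. Each candidate exceeds any fixed time with probability tending to one.

For $f(t)=(Y(t)-q)\phi(t)$, dominated convergence now gives

$$a^{-1}E^0[f(\tau)\mid Y]\to\int_0^\infty f(t)\,dt+Y(0)\int f(\sigma(u))\,\kappa(du).$$

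The left side is bounded in absolute value by $1+\int\phi\le2$, so we may take expectations. The first term has mean zero, and $Y(\sigma(u))=1$ almost surely for each $u>0$. With (3.1) we obtain the asserted expansion, where

$$c_0=-\hat G(z)\,q(1-q)\,\Psi(z,q),\qquad \Psi(z,q)=\int E[\phi(\sigma(u))\mid Y(0)=1]\,\kappa(du).$$

*Step 4: $\Psi$ does not vanish identically.* Let $q\to0$. With probability $e^{-z(1-q)u}$ we have $\sigma(u)=u$. Otherwise $\sigma(u)$ contains a down period, whose length tends to infinity in probability. The integrand of $\Psi$ therefore tends to

$$e^{-zu}\phi(u)=E(e^{-zu}-e^{-zS})^+=z\int_u^\infty e^{-zt}\bar G(t)\,dt.$$

Since $\kappa$ is a finite signed measure,

$$\Psi(z,0+)=z\int_0^\infty e^{-zt}\,\bar G(t)\,\big(G(t)-G_e(t)\big)\,dt.\tag{3.2}$$

Suppose that (3.2) vanishes for all $z>0$. By uniqueness of Laplace transforms, $G=G_e$ on $[0,b)$, where $b=\sup\{t:\bar G(t)>0\}$. This integral equation gives $\bar G(t)=e^{-t}$ on $[0,b)$. The mean of $G$ is then $1-e^{-b}$. So $b=\infty$ and $G$ is exponential. ∎

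**Example 3.2.** For $S\equiv1$, (3.2) equals $-z\int_0^1te^{-zt}dt$, so $c_0>0$ for small $q$. While A is down, B receives Poisson traffic and builds up a queue. When A is repaired it smooths the traffic, and the queue at B drains. The released customers leave in state $1$.

For the rest of Section 3, let $G$ be non-exponential and fix $q,z$ as in Proposition 3.1. Choose $c\in(0,1]$ and $a_0\in(0,\frac12)$ such that, for $0<a\le a_0$,

$$0<q_a<1,\qquad \max\Big(\frac{q_a}{q},\frac{1-q_a}{1-q}\Big)>1+ca.\tag{3.3}$$

### 3.2 Attaching a pump to a line

Let $\nu$ be the law of $Y$ seen by the output of a stable line. The *gain* of a set $U\subset K$ is $\nu(U)/\theta(U)$. We allow the line with no nodes and a one-state environment as a starting point.

**Proposition 3.3.** Let $U$ have gain $u>0$, and let $a\le a_0$ and $\varepsilon>0$. One can append two nodes of utilization $a/u$, and extend the environment to $K\times\{0,1\}$ with stationary law $\theta\otimes(1-q,q)$, so that the new line is stable and its output law $\nu'$ satisfies

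$$\nu'(V\times\{0,1\})=\nu(V)\quad\text{for }V=U\text{ and for all }V\subset K\setminus U,$$

$$|\nu'(U\times\{1\})-q_a\,\nu(U)|<\varepsilon.$$

*Proof.* Let $\eta$ be the intensity of the old output. Its customers continue to the new nodes A and B with a small probability $p$. Put

$$\mu=p\eta u/a,\qquad \ell(t)=\mu\int_0^t1_{\{Y(s)\in U\}}\,ds,\qquad Y'(t)=\tilde Y(\ell(t)),$$

where $\tilde Y$ is an independent copy of the pump's environment. The pair $(Y,Y')$ is an irreducible Markov chain with the stated stationary law.

Both new nodes get speed $\mu$, hence utilization $a/u$. Node B is up when $Y\in U$. Node A is up when $Y\in U$ and $Y'=1$. Otherwise they are down. Customers who reach A outside $U$ pass both nodes at once, and those who reach it in $U$ also leave B in $U$. This gives the first identity, once stability is known.

Read the customers who reach A in $U$ in the clock $\ell$. Under $P(\,\cdot\mid Y(0)\in U)$ they form a stationary ergodic stream $N^p$ of intensity $a$, independent of $\tilde Y$. In this clock, A and B are exactly the pump with input $N^p$.

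The stream $N^p$ is the $p$-thinning of $(pT_i)$, where $(T_i)$ is a fixed ergodic stream of intensity $a$. It converges to a Poisson stream as $p\to0$ (cf. [Bel63]). Indeed, for continuous $h$ with compact support and $0\le h<1$, the ergodic theorem gives $p\sum_ih(pT_i)\to a\int h$ almost surely, and so

$$E\prod_i\big(1-p\,h(pT_i)\big)\to e^{-a\int h}.$$

Proposition 2.3 now gives stability and the second assertion for small $p$. ∎

### 3.3 Overloading the last node

**Theorem 3.4.** Let $G$ be non-exponential and let $\varepsilon,\rho,\bar\gamma,f\in(0,1)$. There are a line and a finite environment, with all factors $\gamma_j(k)$ positive, such that:

1. nodes $1,\dots,J-1$ have utilization at most $\varepsilon$ and form a stable line;
2. node $J$ has utilization $\rho$ and mean factor $\bar\gamma_J=\bar\gamma$;
3. node $J$ accepts exactly the fraction $f$ of the customers who reach it, so $\tilde\rho_J=\rho f/\bar\gamma$.

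*Proof.* Choose $\delta>0$ with $6\delta<\min(f,1-f,\bar\gamma,1-\bar\gamma)$, and then $a\le\min(a_0,\varepsilon\delta)$. We first build a stable line with utilizations at most $\varepsilon$, and a set $U$ with

$$\theta(U)\le\delta,\qquad \nu(U)>1-3\delta,\tag{3.4}$$

where $\nu$ is the output law.

Let $\mathsf P$ and $\mathsf Q$ be the laws of independent Bernoulli sequences with parameters $q$ and $q_a$. For a finite binary word $w$, put $u(w)=\mathsf Q(w)/\mathsf P(w)$. Along a $\mathsf Q$-random sequence, $u$ tends to infinity almost surely because $q_a\ne q$. Also $1/u$ is a martingale of mean one, so the probability that $u$ is ever at most $\delta$ is at most $\delta$.

Stop a word when $u$ leaves $(\delta,1/\delta)$ or when its length reaches $n$. This defines a finite binary tree. For large $n$, the set $\mathcal W$ of leaves with $u\ge1/\delta$ satisfies

$$\mathsf Q(\mathcal W)\ge1-2\delta,\qquad \mathsf P(\mathcal W)\le\delta.$$

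Start with the line without nodes, and let $U_\emptyset$ be its whole environment space. Visit the inner vertices $w$ of the tree in order of increasing length. At $w$, apply Proposition 3.3 to $U_w$ and put $U_{wi}=U_w\times\{i\}$. Replace every other set $U_{w'}$ by $U_{w'}\times\{0,1\}$.

The sets belonging to the current leaves always partition the environment space, and $\theta(U_w)=\mathsf P(w)$. Splitting one of them leaves the output masses of the others unchanged. There are finitely many steps, so we can keep each $\nu(U_w)$ as close to $\mathsf Q(w)$ as we wish. In particular, every set that is split has gain above $\delta$, and all utilizations are at most $a/\delta\le\varepsilon$.

The set $U=\bigcup_{w\in\mathcal W}U_w$ satisfies (3.4). By Proposition 2.3, stability and (3.4) persist when the zero factors are made slightly positive.

Append node $J$ with utilization $\rho$. For $x\in[\delta,1]$, define

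$$\gamma_J=x\ \text{ on }U,\qquad \gamma_J=\frac{\bar\gamma-x\,\theta(U)}{1-\theta(U)}\in(0,1)\ \text{ outside }U.$$

Then $\bar\gamma_J=\bar\gamma$. The accepted fraction $\nu(\gamma_J)$ is at most $4\delta$ for $x=\delta$ and at least $1-3\delta$ for $x=1$. It equals $f$ for some $x$ in between. ∎

**Corollary 3.5.** Let $G$ be non-exponential and $\rho,\bar\gamma\in(0,1)$. A node with utilization $\rho$ and mean factor $\bar\gamma$ is overloaded in some line and some environment if and only if $\rho>\bar\gamma$.

*Proof.* Necessity is (2.1). For sufficiency take $f>\bar\gamma/\rho$ in Theorem 3.4. ∎

A node that accepts every customer has load $\rho/\bar\gamma$. In the worst case, skipping therefore does not move the overload threshold at all. This happens although every frozen network in Theorem 3.4 is stable.

If overload is the only aim, one branch of the tree suffices.

**Theorem 3.6.** Let $G$ be non-exponential. Then $\rho^*(G,3)<1$, and a two-state environment suffices for this. Moreover, $\rho^*(G,J)\le c_G/J$ for a constant $c_G$.

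*Proof.* Suppose that a set $U$ has gain $u$. A further node of utilization $\rho$, up on $U$ and down elsewhere, has effective load $\rho u$. By (3.3), one pump provides a state with $u>1$. Choosing $\rho\in(1/u,1)$ gives the first assertion.

Now fix $\rho\le a_0$ and start with $u=1$. Given a set of gain $u$, put $x=\rho u$ and attach a pump with $a=\min(x,a_0)$. Its nodes have utilization at most $\rho$. By (3.3) and Proposition 3.3, one of the two new sets has gain at least $u(1+ca)$. Continue with that set.

While $x\le a_0$, each step lowers $1/x$ by at least $c/(1+cx)\ge c/2$. After that, each step multiplies $x$ by at least $1+ca_0$. Hence $x>1$ after $2/(c\rho)+O(1)$ steps. Appending the last node gives an unstable line with $O(1/\rho)$ nodes, all of utilization at most $\rho$. ∎

## 4 The length of an unstable line

### 4.1 Service with an exponential moment

Assume $\Gamma:=Ee^{\delta S}<\infty$ for some $\delta\in(0,1]$, and put $h=1+\log(4\Gamma)$. In this subsection we condition on the path of $Y$ and consider streams with finitely many points in $[0,\infty)$.

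A *cluster* $C$ is a finite non-empty multiset of times. Let $|C|$ be its size and $C(H)$ the number of its points in $H$. A stream is *of class $(s,b)$* if it can be partitioned into clusters in such a way that some measure $\Lambda$ on clusters satisfies

$$E\sum_{C_1,\dots,C_n\ \text{distinct}}F(C_1,\dots,C_n)\le\int F\,d\Lambda^{\otimes n}\qquad(n\ge1,\ F\ge0),\tag{4.1}$$

$$\int e^{s|C|}\,C(H)\,\Lambda(dC)\le b\,\mathrm{Leb}(H)\qquad(H\text{ Borel}).\tag{4.2}$$

Let $s\ge0$. A stream of class $(s,b)$ has mean measure at most $b\,dt$. Its $p$-thinning is of class $(s,pb)$, as is seen by thinning the clusters under $\Lambda$. A Poisson stream of rate $\lambda$ on a bounded interval is of class $(s,\lambda e^s)$, with singletons as clusters.

**Proposition 4.1.** Let an initially empty node of speed $\mu$ receive a stream of class $(s,b)$, where $s\ge h$ and $b\le\mu\delta/2$. Then its output is of class $(s-h,b)$.

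*Proof.* Write $\gamma(t)$ for $\gamma(Y(t))$. Mark each point as accepted or refused, and let $\Lambda$ also denote the resulting measure on marked clusters. Let $C^+$ and $C^-$ be the accepted and the refused part of $C$. With $C^+(H)$ in place of $C(H)$, the right side of (4.2) becomes $b\int_H\gamma$. With $C^-(H)$ it becomes $b\int_H(1-\gamma)$. Ties between different clusters have probability zero.

*New clusters.* Join two clusters if they have customers in a common busy period. The exit times of each connected component form a cluster $C'$ of the output. The accepted customers of a component make up complete busy periods. So the component would be connected, with the same exit times, if it were fed to the node alone.

Sum over disjoint families of clusters and apply (4.1). This shows that the output satisfies (4.1) with the measure

$$\Lambda'(F)=\sum_{n\ge1}\frac1{n!}\int E\big[1_{\{\text{connected}\}}F(C')\big]\,\Lambda(dC_1)\cdots\Lambda(dC_n).\tag{4.3}$$

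Here $C_1,\dots,C_n$ are fed to the node alone, and $E$ averages over the requirements. It remains to prove (4.2) for $\Lambda'$.

*Connectedness.* Let $k=\sum_i|C_i|$. Assign requirements $S_1,S_2,\dots$ in order of service, and put $\Sigma_r=S_1+\dots+S_r$. Link consecutive customers of the same busy period. In operational time, the arrival gaps along all links add up to at most $\Sigma_k$. If the clusters are connected, some of the links form a spanning tree on them. Hence

$$1_{\{\text{connected}\}}\le e^{\delta\Sigma_k}\,\mathcal T(C_1,\dots,C_n),$$

where

$$\mathcal T=\sum_{\text{trees on }\{1,\dots,n\}}\ \prod_{\text{edges }\{i,j\}}w(C_i,C_j),\qquad w(C,D)=\sum_{x\in C^+,\,y\in D^+}e^{-\delta|L(x)-L(y)|}.$$

*Exit times.* A served customer leaves at time $L^{-1}(L(x)+S_i+\dots+S_l)$ for some $i\le l\le k$. Here $x$ is the accepted point that opens his busy period, and $L^{-1}(v)=\inf\{t:L(t)\ge v\}$. Fix $H$ and define

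$$\psi_r(x)=\Gamma^{-r}E\big[e^{\delta\Sigma_r}\,1_H\big(L^{-1}(L(x)+\Sigma_r)\big)\big],\qquad \Phi(C)=C^-(H)+\sum_{x\in C^+}\sum_{r\ge1}2^{-r}\psi_r(x).$$

The measure $\gamma(x)\,dx$ is a multiple of Lebesgue measure in operational time. Translation invariance gives $\int\psi_r\gamma\le\int_H\gamma$, and therefore

$$\int e^{s|C|}\Phi(C)\,\Lambda(dC)\le b\,\mathrm{Leb}(H).\tag{4.4}$$

Each value $r=l-i+1\le k$ occurs for at most $k$ pairs $(i,l)$, and $k\le4^k2^{-r}$. Thus

$$E\big[e^{\delta\Sigma_k}C'(H)\big]\le(4\Gamma)^k\sum_{i=1}^n\Phi(C_i).$$

Put $\hat\Lambda(dC)=e^{(s-1)|C|}\Lambda(dC)$. Insert both bounds into (4.3). Using $|C'|=k$, the definition of $h$, and symmetry, we get

$$\int e^{(s-h)|C'|}C'(H)\,\Lambda'(dC')\le\int\Phi(C)\,Z(C)\,\hat\Lambda(dC),\tag{4.5}$$

where

$$Z(C)=\sum_{n\ge1}\frac1{(n-1)!}\int\mathcal T(C,C_2,\dots,C_n)\,\hat\Lambda(dC_2)\cdots\hat\Lambda(dC_n).$$

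*Summing the trees.* Let $Z_d$ be the contribution of the trees of height at most $d$, rooted at $C$. Decomposition at the root gives

$$Z_0=1,\qquad Z_{d+1}(C)=\exp\int w(C,D)\,Z_d(D)\,\hat\Lambda(dD).$$

If $Z_d(D)\le e^{|D|}$ for all $D$, the exponent is at most

$$\sum_{x\in C^+}b\int\gamma(y)\,e^{-\delta|L(x)-L(y)|}\,dy\le|C|\,\frac{2b}{\mu\delta}\le|C|.$$

By induction and monotone convergence, $Z(C)\le e^{|C|}$. Now (4.4) bounds the right side of (4.5) by $b\,\mathrm{Leb}(H)$. ∎

**Theorem 4.2.** If $\Gamma=Ee^{\delta S}<\infty$ with $\delta\in(0,1]$, then

$$\rho^*(G,J)\ge\frac\delta2\,(4e\Gamma)^{-J}.$$

*Proof.* Assume $\rho_je^{hJ}\le\delta/2$ for all $j$. Start the line empty and admit arrivals only during $[0,T]$. This changes nothing before time $T$.

The input is of class $(hJ,\lambda e^{hJ})$. By Proposition 4.1 and thinning, the stream reaching node $j$ is of class $(h(J-j+1),\eta_je^{hJ})$. So the mean number of customers accepted there by time $T$ is at most $\eta_je^{hJ}\bar\gamma_jT$.

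If nodes $1,\dots,j-1$ are stable, coupling and Fatou's lemma give $\tilde\rho_j\le\rho_je^{hJ}<1$. The theorem follows by induction on $j$. ∎

### 4.2 Deterministic service

Exponential decay in Theorem 4.2 cannot be avoided in general.

**Theorem 4.3.** If $S\equiv1$, then $\rho^*(G,7m+2)\le9\cdot2^{-m/2}$ for all $m\ge1$. Consequently $\rho^*(G,J)=e^{-\Theta(J)}$ as $J\to\infty$.

*Proof.* Fix $\rho\in(0,1)$, let $\lambda=a=\rho/40$, and let all $p_j=1$. Every node is either up or down. A node with service time $1/\mu_j=s$ has utilization $as$.

*A deterministic schedule.* We prescribe the up times during $[0,14]$, and follow two customers through the otherwise empty line. The first arrives at a time $x\in(0,2)$ which is not a dyadic rational. The second arrives in $(x,x+1)$.

Say that the pair *fits* three disjoint intervals $I_0,I_1,I_2$ of equal width if the two customers pass at equal offsets from the left endpoints, either in $I_0$ and $I_1$ or in $I_1$ and $I_2$.

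Node $1$ has service time $1$ and is always up. The customers leave it at $x+1$ and $x+2$, so they fit $(1,2),(2,3),(3,4)$.

Suppose that the pair fits intervals of width $w$ which end by time $t$. Seven further nodes halve the width. Split each $I_l$ into halves $I_l^-$ and $I_l^+$. Divide $(t,t+3w)$ into six consecutive target intervals of width $w/2$, and assign them, in this order, to

$$I_1^-,\ I_0^-,\ I_2^-,\ I_1^+,\ I_0^+,\ I_2^+.$$

For each half, append a node with service time $w/2$ which is up only during that half and its target. A customer who passes in a half at offset $y$ is accepted by the corresponding node and skips the other five. He leaves at offset $y$ in the target.

One of the two customers was in $I_1$. He now passes at $t+y$ or at $t+\frac32w+y$. The other follows $w/2$ or $w$ later. The seventh node is always up and has service time $\frac32w$, so the second customer waits for the first. On leaving this node the pair fits

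$$I_l'=t+\tfrac32(l+1)w+(0,w/2),\qquad l=0,1,2.$$

These intervals end by time $t+5w$.

Repeat the step $m$ times. The schedule ends before time $4+5(1+\frac12+\cdots)=14$. The service times add up to at most $1+\frac92\cdot2=10$, so the utilizations add up to at most $10a\le\rho/4$.

Finally append node $J=7m+2$ with utilization $\rho$. It is up only during the last middle interval, which has width $2^{-m}$. It accepts one customer of the pair.

*A Markov environment.* The environment runs through a cycle. The cycle begins with a rest state of mean duration $14$, in which all nodes but the last are up. There follow $14n$ states of mean duration $1/n$ which copy the schedule, where $n$ is a large multiple of $2^m$.

For $j<J$ we have $\bar\gamma_j\ge\frac12$, so these nodes are stable by (2.1). By (2.3), given the rest state they are all empty with probability at least $1-20a\ge\frac12$. The rest state is left at a constant rate. Hence at least half of the runs of the schedule begin with these nodes empty.

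Exactly two customers arrive during $[0,14]$, in the positions described above, with probability $2a^2e^{-14a}>a^2$. For such a pair, acceptance at node $J$ is unaffected by small changes of the switching times: all passages occur in the interiors of the intervals, and all waiting is strict. The switching times converge in probability as $n\to\infty$. For large $n$, node $J$ therefore accepts on average at least $a^2/2$ customers per cycle.

Its mean capacity per cycle is $(a/\rho)2^{-m}$. Thus

$$\tilde\rho_J\ge a\rho\,2^{m-1}=\rho^2\,2^m/80,$$

which exceeds one for $\rho\ge9\cdot2^{-m/2}$. The matching lower bound on $\rho^*$ is Theorem 4.2. ∎

*Remark.* For other non-exponential laws with an exponential moment, we have not determined the order of $\rho^*(G,J)$ between the bounds of Theorems 3.6 and 4.2.

### 4.3 Heavy-tailed service

Some condition on the tail of $G$ is necessary in Theorem 4.2.

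**Theorem 4.4.** If $E[S\log^+S]=\infty$, then $\rho^*(G,3)=0$.

*Proof.* Let $\lambda=a<2^{-10}$, $p_1=p_2=1$, and $(\mu_1,\mu_2,\mu_3)=(1,2^{-4},2^{-10})$. For each such $a$ we construct an environment that overloads node $3$.

Node $1$ is always up. Its departure stream $D$, marked with the requirements at node $2$, is then stationary, ergodic and independent of the environment. Nodes $1$ and $2$ are stable by Proposition 2.2.

*Bursts.* Let $E_k$ be the event that the customers of $D$ in $(0,2^k]$ bring more than $2^{k-2}$ units of work to node $2$. We claim that $\sum_kP(E_k)=\infty$.

Let $Q$ be the number of customers left behind by a typical departure from node $1$. It has the law of the stationary queue length. That queue length is at least the number of arrivals during the elapsed service time, which has law $G_e$ given that the server is busy. Hence

$$P(Q\ge2^k)\ge\frac a2\big(1-G_e(2^{k+1}/a)\big).$$

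The sum over $k$ diverges, because the hypothesis is equivalent to $\int\log^+t\,G_e(dt)=\infty$.

With probability $a\,P(Q\ge2^k)\,E[S;S\le2]$, the last departure before time $0$ left at least $2^k$ customers behind, and the service begun then has length at most $2$. Given this, the law of large numbers shows that, with probability tending to one, the next $2^{k-1}$ customers leave by time $2^k$ and bring more than $2^{k-2}$ units of work. This proves the claim.

*Residual work.* Condition on the path of any environment. The mean number of services begun at node $2$ in a unit interval of operational time is at most $u_0=\sum_{i\ge0}P(S_1+\dots+S_i\le1)<\infty$. A requirement is independent of the time at which its service begins. So at any given time, the residual requirement of the customer in service exceeds $x$ with probability at most

$$u_0\sum_{i\ge0}\bar G(x+i).$$

Choose an integer $x=2^{k_0-6}$ so large that this bound and $P(S_1+\dots+S_x>2x)$ are both below $\frac18$.

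*The environment.* Choose $n$ with $\prod_{k=k_0+1}^n(1-P(E_k))<\frac18$. A cycle consists of windows $n,n-1,\dots,k_0$, each preceded by an exponential gap. Node $2$ is up exactly in the windows, and node $3$ exactly in window $k_0$. At other times they are down.

Window $k$ has an Erlang length of mean $\frac32\cdot2^k$. We take so many phases that, with probability at least $\frac78$, every window $k$ of a cycle has length in $[2^k,2^{k+1}]$.

Shift $E_k$ to the start of window $k$. By the ergodic theorem, it becomes asymptotically independent of the events of the earlier windows as the mean of the preceding gap grows. Choose these means one after another, so large that some $E_k$ with $k>k_0$ occurs with probability at least $\frac78$.

With probability at least $\frac12$, all of the following hold in a cycle:

- the window lengths are in their ranges;
- some $E_k$ with $k>k_0$ occurs;
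- at the start of window $k_0$, the residual requirement in service at node $2$ is at most $x$;
- the next $x$ requirements at node $2$ add up to at most $2x$.

From the start of window $k$ to the end of the cycle, node $2$ can then do less than $2^{-4}\cdot2^{k+2}=2^{k-2}$ units of work. It is therefore busy throughout window $k_0$. There it does at least $4x$ units of work and completes at least $x$ services.

So node $3$ accepts on average at least $x/2=2^{k_0-7}$ customers per cycle. Its mean capacity per cycle is $\frac32\cdot2^{k_0-10}$, and it is overloaded. ∎
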